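\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\Hn}{\mathcal H^{n-1}}
\newcommand{\dH}{\,d\mathcal H^{n-1}}
\newcommand{\one}{\mathbf 1}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \emph{#2}}

\title{Quasiconvex Bulk and Surface Energies with cracks:\\
partial regularity and size of the singular set}
\author{Claude}
\date{Autonomous unpublished manuscript}

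\begin{document}
\maketitle

\begin{abstract}
\noindent We prove partial regularity for vectorial free discontinuity problems in which a strongly quasiconvex bulk energy with $p$-growth, $1\le p<\infty$, competes with a brittle or cohesive crack energy and with the energy of a phase interface. Minimizers, and limits of minimizing sequences, are of class $C^{1,\gamma}$ on an open set of full measure that meets neither the crack nor the interface. The surface densities need only be Borel. For $p>1$, controlled second derivatives, and brittle or power-law cracks, the complement of this set has Hausdorff dimension less than $n$. For cohesive laws of finite strength and convex bulk energies, regularity holds near almost every point where the stress is below the strength, and this threshold is sharp.
\end{abstract}

\section{Introduction and statements}

Let $\Om\subset\R^n$, $n\ge2$, be open and bounded. We study the energy of a two-phase elastic body which is also allowed to break:
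\begin{equation}\label{I}
\begin{split}
\I(v,A;U):={}&\int_U\big(F(\nabla v)+\one_AG(\nabla v)\big)\,dx+\int_{U\cap\partial^*A}\Phi(x,\nu_A)\dH\\
&+\int_{U\cap J_v}g(x,[v],\nu_v)\dH .
\end{split}
\end{equation}
Here $U\subset\Om$ is a Borel set, $A$ has finite perimeter, and $v\in SBV(\Om;\R^N)$, $N\ge1$, has approximate gradient $\nabla v$, jump set $J_v$, normal $\nu_v$ and jump $[v]$. The letter $W$ stands for either of the two bulk densities $F$ and $F+G$. We fix $p\ge1$ and $\Lambda\ge1$, and set
\[
\jb{\xi}:=(1+|\xi|^2)^{1/2},\qquad e(\xi):=\jb{\xi}^p-1 .
\]
We always assume that both densities are nonnegative and satisfy, for $\xi,\eta\in\R^{N\times n}$,
\begin{equation}\label{W1}\tag{$W1$}
\frac{|\xi|^p}{\Lambda}-\Lambda\le W(\xi)\le\Lambda(1+|\xi|^p),\qquad
|W(\xi)-W(\eta)|\le\Lambda(1+|\xi|+|\eta|)^{p-1}|\xi-\eta| .
\end{equation}
Strong quasiconvexity means that $W\in C^2$ and that for every $\xi$ there is $\ell_\xi>0$ with
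\begin{equation}\label{W2}\tag{$W2$}
\int_{\R^n}\big(W(\xi+D\psi)-W(\xi)\big)\,dx\ge\ell_\xi\int_{\R^n}e(D\psi)\,dx\qquad\forall\psi\in C^1_c(\R^n;\R^N).
\end{equation}
A \emph{gauge} is a nondecreasing function $\theta:(0,\infty)\to(0,\infty]$ such that $\theta(t)/t$ is nonincreasing. The surface densities are Borel, $g(x,a,\nu)=g(x,-a,-\nu)$, and for some gauge with $\theta(1)\ge1$,
\begin{equation}\label{S}\tag{$S$}
\Lambda^{-1}\le\Phi(x,\nu)\le\Lambda,\qquad \Lambda^{-1}\theta(|a|)\le g(x,a,\nu)\le\Lambda\,\theta(|a|)\qquad(a\ne0,\ |\nu|=1).
\end{equation}
The gauge $\theta\equiv1$ describes Griffith's brittle fracture, the gauges $t^\alpha$ and $\min\{t,1\}$ describe cohesive fracture, and $\theta\equiv\infty$ forbids cracks. Taking $G=0$ and $A=\emptyset$ gives a pure fracture problem.

Without cracks, \eqref{I} goes back to Ambrosio and Buttazzo \cite{AB} and Lin \cite{Lin} in the scalar case. For quasiconvex densities, $C^{1,\gamma}$ regularity outside a closed null set is due to Carozza, Fonseca and Passarelli di Napoli \cite{CFP} for $p=2$. Carozza, Esposito and Lamberti treated irregular $\Phi$ for $p\ge2$ in \cite{CEL1}, and for $1<p<2$ in \cite{CEL2}, which is our starting point. For $p=1$ the relaxed functional was computed in \cite{CZ}.

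With cracks, quasiconvexity is the standard hypothesis of the existence theory \cite{Amb,DFT}, but the regularity theory has been confined to special bulk energies. The method of De Giorgi, Carriero and Leaci \cite{DCL} and its extensions \cite{AFF,CCI,FLS} require $g\ge c>0$, as well as an energy decay estimate \emph{at every point} for minimizers of the crack-free problem. No such estimate is available for quasiconvex integrands. We know of no earlier result which provides even one regular point for a general quasiconvex Griffith minimizer. For cohesive energies, regularity is known when the crack lies in a prescribed plane \cite{CCF}, while the gradient bound of \cite{DG} is conditional on $C^1$ regularity.

Without any surface term, partial regularity is the theorem of Evans \cite{Ev}; see \cite{AF1,CFM}, and \cite{GK} for $p=1$. Singularities occur already for $n=2$ \cite{GT}. The singular set has dimension less than $n$: this was proved by Kristensen and Mingione \cite{KM} for Lipschitz minimizers, and recently by De Filippis, Kristensen, Mingione and Strong \cite{DKMS} for all minimizers, when $p\ge2$ and the second derivatives are controlled.

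In this paper we prove both partial regularity and the dimension bound for the full functional \eqref{I}. Since $\I$ need not be lower semicontinuous, we include limits of minimizing sequences.

\begin{Def}\label{gen}
A pair $(u,E)$ of finite energy is a \emph{$d$-minimizer}, $d\ge0$, if $\I(u,E;\Om)\le\I(v,A;\Om)+d$ for every pair $(v,A)$ that agrees with $(u,E)$ outside a compact subset of $\Om$. A measurable map $u:\Om\to\R^N$ and a set $E$ form a \emph{generalized minimizer} if there are $d_k$-minimizers $(u_k,E_k)$ with bounded energies such that $d_k\to0$ and $(u_k,\one_{E_k})\to(u,\one_E)$ in measure.

The \emph{regular set} $\Om_0$ is the open set of points having a neighborhood in which, up to null sets, $\one_E$ is constant and $u\in C^{1,\gamma}_{\rm loc}$ for every $\gamma<1$.
\end{Def}

The definition covers minimizers in $SBV$, minimizers of relaxed Dirichlet problems and, locally, brittle minimizers in $GSBV$ (Remark \ref{gsbv}). The singular set $\Om\setminus\Om_0$ contains the relative closures of the crack and of the interface.

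The only link that we require between bulk and surface terms is that small jumps be no cheaper than large gradients. With $W^\infty(\eta):=\limsup_{t\to\infty}W(t\eta)/t$, it reads
\begin{equation}\label{C}\tag{$C$}
\lim_{t\to0}\frac{\theta(t)}t=\infty\quad\text{if }p>1,\qquad\quad
\liminf_{a\to0}\ \inf_{x,\nu}\frac{g(x,a,\nu)-W^\infty(a\otimes\nu)}{|a|}\ge0\quad\text{if }p=1 .
\end{equation}
When $g$ does not depend on $x$, this condition is already necessary for lower semicontinuity. To see it, approximate $x\mapsto t(x\cdot\nu)a$ by staircases and let $t\to\infty$. The main result is the following.

\begin{Thm}\label{main}
Let $1\le p<\infty$. Assume \eqref{S}, and let both densities satisfy \eqref{W1}, \eqref{W2} and \eqref{C}. Let $(u,E)$ be a generalized minimizer of $\I$.
\begin{itemize}
\item[(i)] The regular set has full measure: $|\Om\setminus\Om_0|=0$.
\item[(ii)] Suppose in addition that $p>1$, that $\theta(t)\ge\min\{t^\alpha,1\}$ for some $\alpha\in[0,1)$, and that both densities satisfy, for all $\xi$ and all $\psi\in C_c^1(\R^n;\R^N)$,
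\begin{equation}\label{W3}\tag{$W3$}
\begin{gathered}
|D^2W(\xi)|\le\Lambda\jb{\xi}^{p-2},\\
\int_{\R^n}\big(W(\xi+D\psi)-W(\xi)\big)\,dx\ge\frac1\Lambda\int_{\R^n}\big(\jb{\xi}+|D\psi|\big)^{p-2}|D\psi|^2\,dx .
\end{gathered}
\end{equation}
Then $\dim_{\mathcal H}(\Om\setminus\Om_0)\le n-s$ for some $s=s(n,N,p,\Lambda,\alpha)>0$.
\end{itemize}
\end{Thm}

For $p=1$ and $\theta\equiv\infty$, part (i) is the linear growth endpoint of \cite{CFP,CEL1,CEL2}. For $p\ge2$, \eqref{W3} is the hypothesis used in \cite{DKMS}.

In Barenblatt's theory the crack has finite strength, so \eqref{C} fails for $p>1$ and relaxation creates a plastic regime \cite{BBB,CFI}. Our method still applies in the elastic regime.

\begin{Thm}\label{coh}
Assume only \eqref{W1} and \eqref{S}, and let $(u,E)$ be a generalized minimizer. Then $\Om_0$ contains almost every point $x$ at which $\xi=\nabla u(x)$ and the density $W$ of the phase containing $x$ satisfy one of the following conditions.
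\begin{itemize}
\item[(a)] $W$ is convex, $W$ is $C^2$ near $\xi$, $D^2W(\xi)>0$, and the stress is strictly below the strength:
\begin{equation}\label{strength}
\liminf_{a\to0}\ \inf_{y,\nu}\frac{g(y,a,\nu)-DW(\xi)\cdot(a\otimes\nu)}{|a|}>0 .
\end{equation}
\item[(b)] $p=2$, $N=n$, $W$ vanishes on $SO(n)$ and is $C^2$ near it, $W\ge\Lambda^{-1}\dist^2(\cdot,SO(n))$, and $\dist(\xi,SO(n))<\delta_0$, where $\delta_0=\delta_0(n,\Lambda,W)>0$.
\end{itemize}
\end{Thm}

\begin{Rem}[Sharpness]
Take $N=1$, $F=\frac12|\xi|^2$, $G=0$, $g=|a|$, and let $\{q_j\}$ be dense in $\R$. Every pair satisfies $\I(v,A;\Om)\ge D_1v(\Om)-\frac12|\Om|$, and the right-hand side is unchanged by compactly supported variations. Equality holds for
\[
u(x)=x_1+\sum_{j\ge1}2^{-j}\one_{\{x_1>q_j\}},\qquad E=\emptyset .
\]
This is therefore a minimizer, and $\Om_0=\emptyset$. So one cannot drop \eqref{C}, admit $\alpha=1$ in its place, or allow equality in \eqref{strength}.
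\end{Rem}

Our hypotheses differ from those of \cite{CEL2} in two respects. First, we assume pointwise coercivity, as is usual when cracks are allowed, but we impose no sign, quasiconvexity or smallness on $G$ itself. Second, $\ell_\xi$ may depend on $\xi$. For $p<2$ this is unavoidable: a uniform constant, as written in \cite[(F2)]{CEL2}, forces quadratic growth along rank-one lines. We make no claim about smoothness of the surfaces themselves, or about essential closedness of $J_u$.

The proof avoids density lower bounds for the surfaces. We first extend \eqref{W2} to discontinuous test maps, at a price which is linear in the jump. Next we show that, in small balls, affine maps minimize the \emph{whole} functional in a quantitative way (Proposition \ref{coer}). For this we truncate a perturbation at a small height and set it equal to zero on the minority phase. The result is a Caccioppoli inequality whose lower order term is built on
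\[
\Psi_r(t)=\min\{e(t/r),\,\theta(t)/r\}.
\]
This is the cheaper of the two ways of removing a displacement $t$ over a distance $r$: by straining or by cracking. A Sobolev--Poincar\'e inequality for $\Psi_r$ holds with no smallness condition on the crack, and two blow-up arguments then give (i) and (ii).

Several ingredients are borrowed. The Caccioppoli and blow-up scheme is that of \cite{Ev,CFM}, and an excess containing the perimeter is used in \cite{CFP,CEL1,CEL2}. Regularity under hypotheses at a single matrix goes back to \cite{AG,AF2}. Lipschitz truncation is used in the spirit of \cite{AF1,Amb}, and averaging over truncation levels is a device of De Giorgi; see \cite{BDV}. The principle that a Caccioppoli inequality with uniform constants improves itself across scales comes from \cite{KM,DKMS}. We implement it by compactness instead of Dorronsoro's estimates.

\section{Preliminaries}

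We refer to \cite{AFP} for $SBV$ functions and sets of finite perimeter. We write $q:=\max\{2,p\}$ and $n':=n/(n-1)$. The letters $c,C$ denote positive constants that may change from line to line. Medians of vector valued maps are taken componentwise. We set $\theta(0)=0$ and note that every gauge satisfies
\begin{equation}\label{gauge}
\min\{s,1\}\,\theta(t)\le\theta(st)\le\max\{s,1\}\,\theta(t)\qquad(s,t>0).
\end{equation}
The relative isoperimetric inequality will be used in the form
\begin{equation}\label{iso}
|A\cap B_r|\le C(n)P(A;B_r)^{n'}\qquad\text{if }|A\cap B_r|\le\tfrac23|B_r| .
\end{equation}
We fix $\Theta\in C^1_c(\R^N;\R^N)$ with $\Theta(y)=y$ for $|y|\le1$, and put $\Theta_m(y):=m\Theta(y/m)$. In Definition \ref{gen} the maps $\Theta_m(u_k)$ are bounded in $BV$ for each $m$. Hence $\Theta_m(u)\in BV$, and a generalized minimizer is approximately differentiable almost everywhere.

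\begin{Rem}\label{gsbv}
Let $\theta\equiv1$ and let $(u,E)$ be a local minimizer of finite energy with $u\in GSBV$. Let $B\Subset\Om$ be a ball whose boundary carries no surface energy, and let $u_k=\Theta_k(u)$. By dominated convergence, $\I(u_k,E;B)\to\I(u,E;B)$. A competitor for $u_k$ in $B$, extended by $u$, is a competitor for $u$ at the extra cost of at most $\Lambda\Hn(\partial B\cap\{|u|>k\})$. This tends to $0$ for almost every radius, and then $(u,E)$ is a generalized minimizer in $B$.
\end{Rem}

By a \emph{Young function} we mean a convex $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0<\varphi(1)$ and $\varphi(t)/t^q$ nonincreasing. The function $e(t)=(1+t^2)^{p/2}-1$ is one; it is comparable to $t^2$ for $t\le1$ and to $t^p$ for $t\ge1$. Given a Young function and a gauge, let
\begin{equation}\label{Psi}
\Psi_r(t):=\min\{\varphi(t/r),\ \theta(t)/r\}.
\end{equation}
Then $\Psi_r$ is nondecreasing and $\Psi_r(t)/t^q$ is nonincreasing. In particular $\Psi_r$ is locally Lipschitz, and
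\begin{equation}\label{Psi2}
t\Psi_r'(t)\le q\Psi_r(t),\qquad\Psi_r(s+t)\le2^q\big(\Psi_r(s)+\Psi_r(t)\big),\qquad\Psi_\rho\le(r/\rho)^q\Psi_r\quad(\rho\le r).
\end{equation}

\begin{Lem}[Sobolev--Poincar\'e inequality]\label{SP}
If $w\in SBV(B_r;\R^N)$ has median $b$, then
\[
\bigg(\fint_{B_r}\Psi_r(|w-b|)^{n'}dx\bigg)^{1/n'}\le\frac{C(n,N,q)}{r^n}\bigg(\int_{B_r}\varphi(|\nabla w|)\,dx+\int_{J_w}\theta(|[w]|)\dH\bigg).
\]
\end{Lem}

\begin{proof}
Consider the positive and negative parts of the components of $w-b$, and truncate them. By \eqref{Psi2} and monotone convergence, we may assume that $w$ is scalar, bounded, nonnegative, and zero on at least half of $B_r$. Let $f=\Psi_r(w)\in SBV(B_r)$ and $\eps\in(0,1)$.

On $\{w>0\}$ we have $r|\nabla f|\le qf\,r|\nabla w|/w$. Where $r|\nabla w|\le\eps w$, this is at most $q\eps f$. Elsewhere, since $\varphi(t)/t$ is nondecreasing,
\[
r|\nabla f|\le q\,\frac{\varphi(w/r)}{w/r}\,|\nabla w|\le q\eps\,\varphi(|\nabla w|/\eps)\le q\eps^{1-q}\varphi(|\nabla w|).
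\]
For the jumps, if $0\le s<t$, then
\[
r\big(\Psi_r(t)-\Psi_r(s)\big)\le r\Psi_r(t)\big(1-(s/t)^q\big)\le q\,\theta(t)\frac{t-s}t\le q\,\theta(t-s).
\]
Therefore
\[
r|Df|(B_r)\le q\eps\int_{B_r}f\,dx+q\eps^{1-q}\int_{B_r}\varphi(|\nabla w|)\,dx+q\int_{J_w}\theta(|[w]|)\dH .
\]
Since $f$ vanishes on half of the ball, $\|f\|_{L^{n'}(B_r)}\le C|Df|(B_r)$. For small $\eps=\eps(n,q)$ the term containing $f$ is absorbed by H\"older's inequality.
\end{proof}

\begin{Lem}[Compactness]\label{comp}
Let $\varphi_h$ be Young functions with $\varphi_h(1)=1$ which converge pointwise to $\varphi$, where $\varphi(t)/t\to\infty$ as $t\to\infty$. Let $\theta_h$ be gauges with $\theta_h(1)\to\infty$, and define $\Psi^h_\rho$ from $\varphi_h,\theta_h$ by \eqref{Psi}. Let $w_h\in SBV(B_1;\R^N)$ have median $0$ and satisfy
\[
\int_{B_1}\varphi_h(|\nabla w_h|)\,dy+\int_{J_{w_h}}\theta_h(|[w_h]|)\dH\le C_0 .
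\]
Then, along a subsequence, $w_h\to z$ a.e.\ and $\nabla w_h\rightharpoonup Dz$ in $L^1$, where $z\in W^{1,1}(B_1;\R^N)$ has median $0$ and $\int_{B_1}\varphi(|Dz|)\le C_0$. Moreover, for every ball $B\subset B_1$ of radius $\rho$ and every affine map $l$,
\begin{equation}\label{lot}
\limsup_{h\to\infty}\int_B\Psi_\rho^h(|w_h-l|)\,dy\le\int_B\varphi\Big(\frac{|z-l|}\rho\Big)\,dy .
\end{equation}
\end{Lem}

\begin{proof}
By convexity, $\varphi_h\to\varphi$ locally uniformly, and $\int_{\{|\nabla w_h|>t\}}|\nabla w_h|\le C_0t/\varphi_h(t)$. So the gradients are equi-integrable. A subsequence converges weakly in $L^1$ to some $Z$, and $\int\varphi(|Z|)\le C_0$ by convexity.

By Lemma \ref{SP}, $\Psi_1^h(|w_h|)$ is bounded in $L^{n'}$. Since $\Psi^h_1\to\varphi$ pointwise,
\begin{equation}\label{tight}
\lim_{m\to\infty}\limsup_{h\to\infty}|\{|w_h|\ge m\}|=0 .
\end{equation}
The componentwise truncations $w_h^m$ at height $m$ are bounded in $BV$. By \eqref{gauge}, their jump parts have mass at most $C_m/\theta_h(1)\to0$. Thus a subsequence of $w_h$ converges a.e.\ to a finite map $z$ with median $0$, whose truncations $z^m$ belong to $W^{1,1}$. By \eqref{tight} and equi-integrability, $Dz^m\to Z$ in $L^1$. Poincar\'e's inequality gives $z\in W^{1,1}$ and $Dz=Z$.

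Finally, the integrands on the left of \eqref{lot} are bounded in $L^{n'}$ by \eqref{Psi2}. They are at most $\varphi_h(|w_h-l|/\rho)$, which converges a.e.\ to $\varphi(|z-l|/\rho)$. This proves \eqref{lot}.
\end{proof}

\subsection{Quasiconvexity with discontinuous test maps}

\begin{Def}\label{stable}
A matrix $\xi$ is \emph{stable} for $W$, with constant $K\ge1$, if $|\xi|\le K$, if $W$ is $C^2$ with $|D^2W|\le K$ in $B_{1/K}(\xi)$, and if there is a Borel function $g_0(a,\nu)=g_0(-a,-\nu)$, with $|g_0|\le K|a|$, that has the following two properties. First,
\begin{equation}\label{st1}
\int_{\R^n}\big(W(\xi+\nabla\psi)-W(\xi)\big)dx+\int_{J_\psi}g_0([\psi],\nu_\psi)\dH\ge\frac1K\int_{\R^n}e(\nabla\psi)\,dx
\end{equation}
for all compactly supported $\psi\in SBV(\R^n;\R^N)$ with $\nabla\psi\in L^p$. Second,
\begin{equation}\label{st2}
g(x,a,\nu)\ge g_0(a,\nu)+|a|/K\qquad\text{whenever }0<|a|\le1/K .
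\end{equation}
\end{Def}

We put $R_\xi(\eta):=W(\xi+\eta)-W(\xi)-DW(\xi)\cdot\eta$. At a stable matrix, Taylor's formula and \eqref{W1} give $|R_\xi|\le C(p,\Lambda,K)\,e$. Since $D\psi(\R^n)=0$ for $\psi$ as above,
\begin{equation}\label{null}
\int\big(W(\xi+\nabla\psi)-W(\xi)\big)dx+\int_{J_\psi}DW(\xi)\cdot([\psi]\otimes\nu_\psi)\dH=\int R_\xi(\nabla\psi)\,dx .
\end{equation}

\begin{Lem}\label{open}
If $\xi_0$ is stable with constant $K$, then all matrices near $\xi_0$ are stable with constant $2K$.
\end{Lem}

\begin{proof}
We have $\sup_{\eta\ne0}|R_\xi(\eta)-R_{\xi_0}(\eta)|/e(\eta)\to0$ as $\xi\to\xi_0$. For $|\eta|\le1/(2K)$ this follows from the continuity of $D^2W$. For larger $\eta$ it follows from \eqref{W1} and the continuity of $DW$ at $\xi_0$. By \eqref{null}, it suffices to replace $g_0$ with $g_0+(DW(\xi)-DW(\xi_0))\cdot(a\otimes\nu)$.
\end{proof}

\begin{Lem}\label{lip}
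Let $p>1$ and $|\xi|\le M$. Suppose that the inequality in \eqref{W2} holds at $\xi$ with constant $\ell$. Then there is $L=L(n,N,p,\Lambda,\ell,M)\ge1$ such that, for all $\psi$ as in \eqref{st1},
\begin{equation}\label{lipeq}
\int\big(W(\xi+\nabla\psi)-W(\xi)\big)dx+L\int_{J_\psi}|[\psi]|\dH\ge\frac1L\int e(\nabla\psi)\,dx .
\end{equation}
\end{Lem}

\begin{proof}
For $t\ge2$ let $Z_t$ be the bounded set where the maximal function of $|D\psi|$ exceeds $t$. There is a $Ct$-Lipschitz map $\psi_t$ equal to $\psi$ a.e.\ outside $Z_t$; see \cite[Theorem 5.34]{AFP}. The weak type inequality gives
\[
t|Z_t|\le C\int_{\{|\nabla\psi|>t/2\}}|\nabla\psi|\,dx+C\int_{J_\psi}|[\psi]|\dH .
\]
By approximation we may test \eqref{W2} with $\psi_t$. Using \eqref{W1} on $Z_t$, we get
\begin{align*}
\int\big(W(\xi+\nabla\psi)-W(\xi)\big)&\ge\ell\int e(D\psi_t)+\int_{Z_t}\big(W(\xi+\nabla\psi)-W(\xi+D\psi_t)\big)\\
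&\ge c\int e(\nabla\psi)-Ct^p|Z_t| .
\end{align*}
Since $p>1$, Fubini's theorem yields
\[
\int_2^Tt^p|Z_t|\,\frac{dt}t\le C\int_{\{|\nabla\psi|>1\}}|\nabla\psi|^p\,dx+CT^{p-1}\int_{J_\psi}|[\psi]|\dH .
\]
Average the preceding inequality with respect to $dt/t$ on $(2,T)$. The bulk error is at most $C(\log(T/2))^{-1}\int e(\nabla\psi)$, which is absorbed for large $T$.
\end{proof}

\begin{Prop}\label{crit}
Under \eqref{W2} and \eqref{C}, every matrix is stable. Under either (a) or (b) of Theorem \ref{coh}, the matrix $\xi$ is stable.
\end{Prop}

\begin{proof}
Assume \eqref{W2} and \eqref{C}. If $p>1$, take $g_0=L|a|$ from Lemma \ref{lip}.

If $p=1$, test \eqref{W2} with the mollifications of $\psi$, which converge area-strictly to $\psi$. For a quasiconvex integrand $f$ of linear growth, the functional $\int f(\nabla\psi)\,dx+\int f^\infty(dD^s\psi)$ is continuous under area-strict convergence \cite[Theorem 4]{KR}. Applied to $W(\xi+\cdot)$ and to $e$, this gives \eqref{st1} with $g_0=W^\infty(a\otimes\nu)-\ell_\xi|a|$. Condition \eqref{st2} follows from \eqref{C}.

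In case (a) we have $R_\xi\ge c\,e$. Indeed, $R_\xi$ grows quadratically near $0$, at least linearly away from $0$ by convexity, and like $|\eta|^p$ at infinity if $p>1$, by \eqref{W1}. In view of \eqref{null} and \eqref{strength} we can take $g_0=DW(\xi)\cdot(a\otimes\nu)$.

In case (b), let first $\xi\in SO(n)$. The rigidity estimate of \cite{FJM} states that, on a ball, $\min_{Q\in SO(n)}\int|Dv-Q|^2\le C(n)\int\dist^2(Dv,SO(n))$. For $v=\xi x+\psi$ with $\psi\in C^1_c$, the left-hand side is at least $\int|D\psi|^2$. So Lemma \ref{lip} applies. Since $W\ge0=W(\xi)$, multiplying \eqref{lipeq} by $1/(2\Lambda L)$ gives \eqref{st1} with $g_0=|a|/(2\Lambda)$. Condition \eqref{st2} holds because $g\ge|a|/\Lambda$ for $|a|\le1$. Lemma \ref{open} and the compactness of $SO(n)$ provide $\delta_0$.
\end{proof}

\section{Decay Estimates}

In this section we assume \eqref{W1} and \eqref{S}. For the purpose of rescaling, we allow the more general bounds $\kappa/\Lambda\le\Phi\le\kappa\Lambda$ with $\kappa\ge1$. The assumptions are symmetric in the two phases, so we state the results for matrices which are stable for $F$. We set
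\[
\M(w,A;U):=\int_Ue(\nabla w)\,dx+\int_{U\cap J_w}\theta(|[w]|)\dH+\kappa P(A;U),
\]
and we take $\varphi=e$ in the definition of $\Psi_r$. In the next two propositions all constants depend only on $n,N,p,\Lambda,K$. In particular they do not depend on $\theta$ or $\kappa$.

\begin{Prop}\label{coer}
There are $r_0\in(0,1]$ and $c>0$ with the following property. Let $l$ be affine, with $\xi=Dl$ stable for $F$ with constant $K$. Let $B_r\subset\Om$ with $r\le r_0$. If $\psi$ and $\one_A$ vanish outside a compact subset of $B_r$ and $\M(\psi,A;B_r)<\infty$, then
\[
\I(l+\psi,A;B_r)-F(\xi)|B_r|\ge c\,\M(\psi,A;B_r).
\]
\end{Prop}

\begin{proof}
Write $\M=\M(\psi,A;B_r)$, and let $m$ be a large integer. For $j=m+1,\dots,2m$ put
\[
t_j:=2^{-j}/K,\qquad T_j(y):=\min\{1,(2-|y|/t_j)^+\}\,y,\qquad\psi_j:=T_j(\psi)\one_{\R^n\setminus A}.
\]
The map $T_j$ is $2$-Lipschitz and $|T_j|\le t_j$. We apply \eqref{st1} to each $\psi_j$ and average over $j$.

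\step{1}{The bulk terms.}
Let $Z:=A\cup\{|\psi|>t_{2m}\}$. We claim that, almost everywhere,
\begin{equation}\label{bulk}
\begin{split}
(F+\one_AG)(\xi+\nabla\psi)\ge{}&F(\xi+\nabla\psi_j)-K^{-1}e(\nabla\psi_j)+c\,e(\nabla\psi)\\
&-C\one_Z-Ce(\nabla\psi)\one_{\{t_j<|\psi|\le2t_j\}} .
\end{split}
\end{equation}
Outside $A\cup\{|\psi|>t_j\}$ we have $\nabla\psi_j=\nabla\psi$, and it suffices that $c\le1/K$. On that set, which lies in $Z$, the left-hand side is at least $c\,e(\nabla\psi)-C$ by \eqref{W1}. There we also have $F(\xi+\nabla\psi_j)\le C+Ce(\nabla\psi_j)$ and $|\nabla\psi_j|\le2|\nabla\psi|\one_{\{t_j<|\psi|\le2t_j\}}$. This proves \eqref{bulk}.

If $2r\le t_{2m}$, then $\Psi_{2r}(t_{2m})\ge ct_{2m}/r$. The median of $\psi$ on $B_{2r}$ is $0$, and $|A|\le CrP(A)$. So Lemma \ref{SP} and Chebyshev's inequality give
\begin{equation}\label{Z}
|Z|\le C\,\frac r{t_{2m}}\,\M .
\end{equation}

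\step{2}{The surface terms.}
For $0<|a|\le1/K$ we have both $g-g_0\ge|a|/K$ and $g-g_0\ge\theta(|a|)/\Lambda-K|a|$. Hence, with $c_0=1/(\Lambda(K^2+1))$,
\begin{equation}\label{g0}
\max\{g_0(a,\nu),0\}+c_0\theta(|a|)\le g(x,a,\nu)\qquad(0<|a|\le1/K).
\end{equation}
Up to $\Hn$-null sets, $J_{\psi_j}\subset J_\psi\cup\partial^*A$. On $\partial^*A$ we have $|[\psi_j]|\le t_j$. On $J_\psi\setminus\partial^*A$ the jump of $\psi_j$ is either $0$ or $[T_j(\psi)]$.

Fix a point of $J_\psi$, and let $a=[\psi]$ and $R=\max|\psi^\pm|$. If $t_j\ge R$, then $[T_j(\psi)]=a$ and \eqref{g0} applies. For the other indices we claim that
\begin{equation}\label{sum}
\sum_{j:\,t_j<R}|[T_j(\psi)]|\le8\min\{|a|,1\}\le8\,\theta(|a|).
\end{equation}
The sum is always at most $\sum_j2t_j\le1$. If $|a|\ge R/2$, it is at most $4R\le8|a|$. If $|a|<R/2$, both traces have modulus larger than $R/2$, so only the indices with $R/4<t_j<R$ contribute. There are at most two of them, and each contributes at most $2|a|$. This proves \eqref{sum}. Since $g-c_0\theta\ge0$, we conclude that
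\begin{equation}\label{surf}
\frac1m\sum_j\int_{J_{\psi_j}}g_0([\psi_j],\nu_{\psi_j})\dH\le\int_{J_\psi}\Big(g(x,[\psi],\nu_\psi)-c_0\theta(|[\psi]|)\Big)\dH+\frac Cm\,\M .
\end{equation}

\step{3}{Conclusion.}
Integrate \eqref{bulk} over $B_r$, use \eqref{st1}, and average over $j$. The layers $\{t_j<|\psi|\le2t_j\}$ are disjoint. Adding the two surface energies and using \eqref{Z} and \eqref{surf}, we obtain
\[
\I(l+\psi,A;B_r)-F(\xi)|B_r|\ge\Big(c-\frac Cm-\frac{Cr}{t_{2m}}\Big)\M .
\]
We choose first $m$ large and then $r_0$ small.
\end{proof}

\begin{Prop}[Caccioppoli inequality]\label{cacc}
Let $l$ and $B_r$ be as in Proposition \ref{coer}. Every $d$-minimizer $(u,E)$ satisfies
\[
\M(u-l,E;B_{r/2})\le C\bigg(\int_{B_r}\Psi_r(|u-l|)\,dx+\frac\kappa r|E\cap B_r|+d\bigg).
\]
\end{Prop}

\begin{proof}
Let $w=u-l$, and let $H$ be the quantity in parentheses. Fix $r/2\le s<t\le r$ and put $S=B_t\setminus B_s$.

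\step{1}{Splitting.}
The function $e(\tau/r)/\tau$ increases from $0$, while $\theta(\tau)/\tau$ is nonincreasing. So there is $\tau_*\in(0,\infty]$ such that $\Psi_r(\tau)=e(\tau/r)$ for $\tau\le\tau_*$ and $\Psi_r(\tau)=\theta(\tau)/r$ for $\tau>\tau_*$. Let $w_1$ be the projection of $w$ onto $\{|y|\le\tau_*\}$, and let $w_2=w-w_1$. Both are $1$-Lipschitz functions of $w$, and
\begin{equation}\label{w12}
e(w_1/r)\le\Psi_r(|w|),\qquad\theta(|w_2|)\le r\Psi_r(|w|).
\end{equation}
We cut off $w_1$ smoothly and $w_2$ sharply. Take $\chi\in C^1_c(B_t;[0,1])$ with $\chi=1$ near $\overline B_s$ and $|D\chi|\le2/(t-s)$. By Fubini's theorem there is $\rho\in(s,t)$ such that the traces of $w$ and $\one_E$ on $\partial B_\rho$ equal their restrictions, and
\begin{equation}\label{rho}
\int_{\partial B_\rho}\big(\theta(|w_2|)+\kappa\one_E\big)\dH\le\frac{2r}{t-s}H .
\end{equation}
Define
\[
w':=\chi w_1+\one_{B_\rho}w_2,\qquad w'':=w-w',\qquad E':=E\cap B_\rho,\qquad E'':=E\setminus B_\rho .
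\]
The gradients of $w'$ and $w''$ are bounded by $2|\nabla w|+2|w_1|/(t-s)$. Their jumps are bounded by $2|[w]|$ off $\partial B_\rho$, and by $|w_2|$ on $\partial B_\rho$. Thus \eqref{w12} and \eqref{rho} give
\begin{equation}\label{ann}
\M(w',E';S)+\M(w'',E'';S)\le C\M(w,E;S)+C\Big(\frac r{t-s}\Big)^qH .
\end{equation}

\step{2}{Hole filling.}
Proposition \ref{coer} and minimality give, respectively,
\begin{align*}
c\,\M(w,E;B_s)&\le\I(l+w',E';B_t)-F(\xi)|B_t|,\\
0&\le\I(l+w'',E'';B_t)-\I(u,E;B_t)+d .
\end{align*}
When we add these inequalities, the contributions of $B_s$ to the right-hand sides cancel. On $S$ we use, for $A=E',E'',E$, the bound
\[
\big|(F+\one_AG)(\xi+\eta)-F(\xi)-DF(\xi)\cdot\eta\big|\le C\big(e(\eta)+\one_A\big).
\]
The constant terms cancel, and so do the linear ones, because $\nabla w'+\nabla w''=\nabla w$. By \eqref{ann} and $|E\cap B_r|\le H$,
\[
\M(w,E;B_s)\le C\M(w,E;B_t\setminus B_s)+C\Big(\frac r{t-s}\Big)^qH .
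\]
So the bounded function $f(s)=\M(w,E;B_s)$ satisfies $f(s)\le\frac C{C+1}f(t)+(\frac r{t-s})^qH$. The iteration lemma \cite[Lemma 6.1]{Giu} gives $f(r/2)\le CH$.
\end{proof}

We now fix a matrix $\xi_0$ which is stable for $F$. By Lemma \ref{open}, there is $\delta>0$ such that all $\xi$ with $|\xi-\xi_0|\le2\delta$ are stable with a common constant $K$. Let $r_0$ be the corresponding radius. The excess of a pair $(u,E)$ is
\[
U(\xi;x_0,r):=r^{-n}\M\big(u-\xi x,E;B_r(x_0)\big).
\]

\begin{Prop}\label{decay}
There is $c_*>0$ such that for every $\tau\in(0,\frac14)$ there is $\eps_0>0$ with the following property. Let $(u,E)$ be a $d$-minimizer, $B_r(x_0)\subset\Om$, $r\le r_0$, $|\xi-\xi_0|\le\delta$ and $0<\lambda\le\eps_0$. If
\[
U(\xi;x_0,r)\le\lambda^2,\qquad|E\cap B_r(x_0)|\le\tfrac12|B_r|,\qquad d\le\eps_0\lambda^2r^n,
\]
then $|E\cap B_{\tau r}(x_0)|\le\frac12|B_{\tau r}|$, and there is $\xi'$ such that
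\[
|\xi'-\xi|\le c_*\lambda,\qquad U(\xi';x_0,\tau r)\le c_*\tau^2\lambda^2 .
\]
\end{Prop}

\begin{proof}
The constant $c_*$ is fixed at the end of the proof. Suppose that, for some $\tau$, the statement fails for $\eps_0=1/h$, with data $u_h,E_h,d_h,x_h,r_h,\xi_h,\lambda_h$. We may assume that $\xi_h\to\bar\xi$.

\step{1}{Blow-up.}
For $y\in B_1$ set
\begin{equation}\label{blow}
w_h(y):=\frac{u_h(x_h+r_hy)-b_h-r_h\xi_hy}{\lambda_hr_h},\qquad E_h^*:=B_1\cap\frac{E_h-x_h}{r_h},
\end{equation}
where $b_h$ is chosen so that $w_h$ has median $0$. Put
\[
\varphi_h(t):=\frac{e(\lambda_ht)}{e(\lambda_h)},\qquad\theta_h(t):=\frac{\theta(\lambda_hr_ht)}{r_he(\lambda_h)},\qquad\kappa_h:=\frac\kappa{r_he(\lambda_h)} .
\]
The bound on the excess becomes
\begin{equation}\label{bound}
\int_{B_1}\varphi_h(|\nabla w_h|)\,dy+\int_{J_{w_h}}\theta_h(|[w_h]|)\dH+\kappa_hP(E_h^*;B_1)\le C .
\end{equation}
Here $\varphi_h(t)\to t^2$, $\theta_h(1)\ge\lambda_h/e(\lambda_h)\to\infty$ and $\kappa_h\ge c\lambda_h^{-2}$. Lemma \ref{comp} gives a limit $z$ with $\|z\|_{W^{1,2}(B_1)}\le C$. By \eqref{iso},
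\begin{equation}\label{vol}
\kappa_h|E_h^*|\le C\kappa_h^{1-n'}\to0 .
\end{equation}
In particular $|E_h^*|=o(\lambda_h^2)$, and the assertion on the volume holds for large $h$.

\step{2}{The limit solves a linear system.}
Let $\psi\in C_c^1(B_1;\R^N)$ and $f_h=F+\one_{E_h^*}G$. Replacing $w_h$ by $w_h+\psi$ leaves both surface energies unchanged. By minimality, and since $\int D\psi=0$,
\begin{equation}\label{EL}
-\frac1h\le\int_{B_1}\frac{f_h(\xi_h+\lambda_h\nabla w_h+\lambda_hD\psi)-f_h(\xi_h+\lambda_h\nabla w_h)-\lambda_hDF(\xi_h)\cdot D\psi}{\lambda_h^2}\,dy .
\end{equation}
Let $Y_h=E_h^*\cup\{|\lambda_h\nabla w_h|>\lambda_h^{1/4}\}$. Since $\int e(\lambda_h\nabla w_h)\le\lambda_h^2$, we have $|Y_h|\le C\lambda_h^{3/2}$. By \eqref{W1}, the contribution of $Y_h$ to \eqref{EL} is bounded in modulus by
\[
\frac{C(\psi)}{\lambda_h}\int_{Y_h}\big(1+e(\lambda_h\nabla w_h)\big)\,dy\le C(\psi)\lambda_h^{1/2}.
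\]
Let $\mathbb A=D^2F(\bar\xi)$. Outside $Y_h$, Taylor's formula shows that the integrand equals
\[
\mathbb A[\nabla w_h+\tfrac12D\psi,D\psi]+o(1)(1+|\nabla w_h|),
\]
uniformly in $y$. In the limit, $\int\mathbb A[Dz+\frac12D\psi,D\psi]\ge0$. Replacing $\psi$ by $s\psi$ and letting $s\to0^\pm$, we find $\int\mathbb A[Dz,D\psi]=0$.

Testing \eqref{st1} at $\bar\xi$ with $s\psi$, $s\to0$, gives $\int\mathbb A[D\psi,D\psi]\ge K^{-1}\int|D\psi|^2$. Also $|\mathbb A|\le K$. The interior estimates for elliptic systems with constant coefficients \cite[Chapter 10]{Giu} yield $\|z\|_{C^2(B_{1/2})}\le C$, with $C$ independent of $\tau$.

\step{3}{Conclusion.}
Let $l(y)=z(0)+Dz(0)y$ and $\xi_h'=\xi_h+\lambda_hDz(0)$. For large $h$ we can apply Proposition \ref{cacc} in $B_{2\tau r_h}(x_h)$, with the affine map that corresponds to $l$ under \eqref{blow}. Dividing by $r_h^ne(\lambda_h)$, we get
\[
\frac{\tau^nU(\xi_h';x_h,\tau r_h)}{e(\lambda_h)}\le C\bigg(\int_{B_{2\tau}}\Psi^h_{2\tau}(|w_h-l|)\,dy+\frac{\kappa_h|E_h^*|}{\tau}+\frac1h\bigg).
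\]
By \eqref{lot} and \eqref{vol}, the upper limit of the right-hand side is at most $C\tau^{-2}\int_{B_{2\tau}}|z-l|^2\le C\tau^{n+2}$. Hence $U(\xi_h';x_h,\tau r_h)\le C\tau^2\lambda_h^2$ and $|\xi_h'-\xi_h|\le C\lambda_h$ for large $h$, with $C$ independent of $\tau$. This is a contradiction if $c_*>C$.
\end{proof}

For the rest of this section we assume the hypotheses of Theorem \ref{main}(ii), with $\kappa=1$. Constants now depend only on $n,N,p,\Lambda,\alpha$. For $M\ge1$ let
\[
e_M(t):=M^pe(t/M)=(M^2+t^2)^{p/2}-M^p\simeq(M+t)^{p-2}t^2,\qquad V(\xi):=\jb{\xi}^{(p-2)/2}\xi .
\]
The map $V$ is a homeomorphism, and it is standard (see \cite{CFM,DKMS}) that
\begin{equation}\label{V}
|V(\eta)-V(\xi)|^2\simeq e_{\jb{\xi}}(|\eta-\xi|).
\end{equation}
We also need the change of shift inequality (compare \cite{DK}): for $\sigma\in(0,1)$,
\begin{equation}\label{shift}
e_{M'}(t)\le C_\sigma e_M(t)+C\sigma\,e_M(|M-M'|).
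\end{equation}
Indeed, if $t\ge\sigma|M-M'|$, then $M+t$ and $M'+t$ are comparable. Otherwise, convexity gives $e_{M'}(t)\le\sigma e_{M'}(|M-M'|)\le C\sigma e_M(|M-M'|)$. For a pair $(u,E)$ and a ball $B$, define
\[
X(B):=\int_B|V(\nabla u)-(V(\nabla u))_B|^2\,dx+\int_{B\cap J_u}\theta(|[u]|)\dH+P(E;B),
\]
where $(\cdot)_B$ denotes the mean value. The next lemma says that the Caccioppoli inequality is uniform for gradients as large as a negative power of the radius.

\begin{Lem}\label{wcacc}
There are $c_1,C>0$ with the following property. Let $l$ be affine, $M=\jb{Dl}$, $B_r\subset\Om$ and $M^pr^{1-\alpha}\le c_1$. Then every $d$-minimizer satisfies
\[
X(B_{r/2})\le C\bigg(\int_{B_r}\min\Big\{e_M\Big(\frac{|u-l|}r\Big),\frac{\theta(|u-l|)}r\Big\}dx+\frac{\min\{|B_r\cap E|,|B_r\setminus E|\}}r+d\bigg).
\]
\end{Lem}

\begin{proof}
By symmetry we may assume that $|B_r\cap E|\le|B_r\setminus E|$. Let $x_0$ be the center of the ball. For $s\in(0,1]$ consider $\tilde u(y)=u(x_0+sy)/(Ms)$, and divide the energy by $M^ps^n$. We obtain a functional of the same form, with
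\[
\widetilde W=M^{-p}W(M\,\cdot),\qquad\tilde\theta(t)=\frac{\theta(Mst)}{M^ps},\qquad\tilde\kappa=\frac1{M^ps}.
\]
Condition \eqref{W1} holds with the same $\Lambda$. Let $\tilde\xi=Dl/M$, so that $|\tilde\xi|\le1$. By \eqref{W3}, $|D^2\widetilde F|\le C$ in $B_{1/2}(\tilde\xi)$, and \eqref{W2} holds for $\widetilde F$ at $\tilde\xi$ with a constant $c(p,\Lambda)$. So Lemma \ref{lip} applies with $L=L(n,N,p,\Lambda)$.

Both $\tilde\theta(1)$ and $\tilde\kappa$ are at least $s^{\alpha-1}M^{-p}$. If this number is at least $\Lambda(L+1)$, then $\tilde\xi$ is stable with $g_0=L|a|$ and a constant $K=K(n,N,p,\Lambda)$. Let $r_0$ correspond to this $K$, and take $s=r/r_0$. For $c_1=r_0/(\Lambda(L+1))$ we have $s\le1$ and $s^{\alpha-1}M^{-p}\ge\Lambda(L+1)$. Now apply Proposition \ref{cacc} in $B_{r_0}$, scale back, and use \eqref{V}.
\end{proof}

For a dyadic cube $Q$, let $B_Q$ be the concentric ball whose radius $r_Q$ is $2\sqrt n$ times the side of $Q$. Let $\mathcal D_m(Q)$ be the family of the $2^{mn}$ dyadic subcubes of $Q$ that lie $m$ generations below it. The balls of a given generation, and their doubles, have overlap bounded by $C(n)$. For $Q'\in\mathcal D_m(Q)$ we have $B_{Q'}\subset B_Q$, and $2B_{Q'}\subset B_Q$ if $m\ge2$. Since the mean minimizes the quadratic deviation,
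\begin{equation}\label{mono}
\sum_{Q'\in\mathcal D_m(Q)}X(B_{Q'})\le C(n)X(B_Q)\qquad\text{for every }m\ge0 .
\end{equation}

\begin{Prop}\label{mean}
Let $\beta=(1-\alpha)/2$. There are an integer $m\ge2$ and $\eps_1>0$ with the following property. If $(u,E)$ is a $d$-minimizer, $B_Q\subset\Om$, $r_Q\le\eps_1$ and $\M(u,E;B_Q)\le r_Q^{n-\beta}$, then
\[
\sum_{Q'\in\mathcal D_m(Q)}X(B_{Q'})\le\frac14X(B_Q)+\frac d{\eps_1}.
\]
\end{Prop}

\begin{proof}
Suppose that the statement fails for $m=h$ and $\eps_1=1/h$, with data $u_h,E_h,d_h,Q_h$. The functional may also depend on $h$. Write $B_{Q_h}=B_{r_h}(x_h)$ and $X_h=X(B_{Q_h})$. By \eqref{mono}, $X_h>0$ and $d_h\le CX_h/h$. Applying \eqref{mono} to each cube of $\mathcal D_m(Q_h)$, we also find that
\begin{equation}\label{contr}
\frac1{X_h}\sum_{Q'\in\mathcal D_m(Q_h)}X(B_{Q'})\ge c(n)>0\qquad\text{for all }m\le h .
\end{equation}

\step{1}{Blow-up.}
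Define $\xi_h$, $M_h$ and $\lambda_h>0$ by
\[
V(\xi_h)=(V(\nabla u_h))_{B_{Q_h}},\qquad M_h=\jb{\xi_h},\qquad e_{M_h}(\lambda_h)=r_h^{-n}X_h .
\]
Since $|V|^2\simeq e$, the bound on $\M$ gives $(M_h+\lambda_h)^p\le Cr_h^{-\beta}$. By convexity, it follows that $e_{M_h}(\lambda_h)\le Cr_h^{-\beta}\min\{\lambda_h,1\}$. Define $w_h$ and $E_h^*$ by \eqref{blow}, and put
\[
\varphi_h(t):=\frac{e_{M_h}(\lambda_ht)}{e_{M_h}(\lambda_h)},\qquad\theta_h(t):=\frac{\theta(\lambda_hr_ht)}{r_he_{M_h}(\lambda_h)},\qquad\kappa_h:=\frac1{r_he_{M_h}(\lambda_h)} .
\]
Then \eqref{bound} holds, by \eqref{V}. By \eqref{gauge} we have $\theta(\lambda_hr_h)\ge\min\{\lambda_h,1\}r_h^\alpha$, and so
\[
\theta_h(1)\ge cr_h^{\alpha+\beta-1}\to\infty,\qquad\kappa_h\ge cr_h^{\beta-1}\to\infty .
\]
The Young functions $\varphi_h$ satisfy $ct^{\min\{2,p\}}\le\varphi_h(t)\le t^q$ for $t\ge1$. Thus a subsequence converges to a superlinear Young function $\varphi$. Lemma \ref{comp} gives a limit $z$ with $\int_{B_1}\varphi(|Dz|)\le C$. As in \eqref{vol}, $\kappa_h\min\{|E_h^*|,|B_1\setminus E_h^*|\}\to0$.

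\step{2}{Estimate on the small balls.}
Fix $m\ge2$. After rescaling, the balls $2B_{Q'}$ with $Q'\in\mathcal D_m(Q_h)$ form a family $\mathcal B_m$ of balls of radius $\rho=2^{1-m}$ in $B_1$, independent of $h$. Let $B\in\mathcal B_m$ correspond to $Q'$. Let $l$ be affine with gradient $\zeta=(Dz)_B$, and such that $z-l$ has median $0$ on $B$.

The number $M_h'=\jb{\xi_h+\lambda_h\zeta}$ satisfies $|M_h'-M_h|\le\lambda_h|\zeta|$. Hence $(M_h')^pr_h^{1-\alpha}\to0$, and Lemma \ref{wcacc} applies in $2B_{Q'}$ for large $h$. Dividing by $X_h$ and using \eqref{shift}, we get
\[
\frac{X(B_{Q'})}{X_h}\le C_\sigma\int_B\Psi^h_\rho(|w_h-l|)\,dy+C\sigma|B|\,\varphi_h(|\zeta|)+o(1).
\]
We now use \eqref{lot}, then Lemma \ref{SP} for $z-l$ with the gauge $\infty$, and Jensen's inequality. This gives
\[
\limsup_{h\to\infty}\frac{X(B_{Q'})}{X_h}\le C_\sigma\int_B\varphi\big(|Dz-(Dz)_B|\big)\,dy+C\sigma\int_B\varphi(|Dz|)\,dy .
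\]

\step{3}{Conclusion.}
Summing over $B$ and recalling \eqref{contr}, we obtain
\[
c(n)\le C_\sigma\sum_{B\in\mathcal B_m}\int_B\varphi\big(|Dz-(Dz)_B|\big)\,dy+C\sigma .
\]
The sum tends to $0$ as $m\to\infty$. This is clear with a uniformly continuous field $Z$ in place of $Dz$. By doubling, Jensen's inequality and bounded overlap, the sum for $Dz$ is at most $C$ times the sum for $Z$, plus $C\int_{B_1}\varphi(|Dz-Z|)$. The last integral can be made arbitrarily small. Letting $m\to\infty$ and then $\sigma\to0$, we reach a contradiction.
\end{proof}

\section{Proof of the Main Theorem}

Let $(u,E)$ be a generalized minimizer, let $(u_k,E_k)$ be as in Definition \ref{gen}, and let $U_k$ be the excess of $(u_k,E_k)$. We take $\kappa=1$. By \eqref{W1} and \eqref{S}, we may assume that the measures $\M(u_k,E_k;\cdot)$ converge weakly$^*$ to a finite measure $\mu$. We begin by iterating Proposition \ref{decay}.

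\begin{Lem}\label{iter}
Let $\xi_0$ be stable for $F$. Suppose that, along some sequence of radii $r\to0$,
\[
|E\cap B_r(x_0)|\le\tfrac12|B_r|\qquad\text{and}\qquad\limsup_{k\to\infty}U_k(\xi_0;x_0,r)\to0 .
\]
Then $x_0\in\Om_0$.
\end{Lem}

\begin{proof}
Fix $\gamma\in(0,1)$. Choose $\tau<\frac14$ with $c_*\tau^2\le\tau^{2\gamma}$, and then $\lambda\le\min\{\eps_0,1\}$ with $c_*\lambda\le(1-\tau^\gamma)\delta$. Take a small radius $2r$ in the sequence. By the hypothesis and \eqref{iso}, for all large $k$ and all $x\in B_r(x_0)$,
\[
U_k(\xi_0;x,r)\le\lambda^2,\qquad|E_k\cap B_r(x)|\le\tfrac12|B_r| .
\]
Since $d_k\to0$, Proposition \ref{decay} can be applied $j$ times once $k\ge k(j)$. For every $x\in B_r(x_0)$ it gives a matrix $\xi=\xi(x,j,k)$ such that
\begin{equation}\label{it}
|\xi-\xi_0|\le\delta,\qquad U_k(\xi;x,\tau^jr)\le\tau^{2\gamma j},\qquad|E_k\cap B_{\tau^jr}(x)|\le\tfrac12|B_{\tau^jr}| .
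\end{equation}
In particular $E$ has no point of density one in $B_r(x_0)$, so $|E\cap B_r(x_0)|=0$.

Cover $B_r(x_0)$ by $C\tau^{-nj}$ of the balls in \eqref{it}. Letting $k\to\infty$ and then $j\to\infty$, we see that
\begin{equation}\label{nojump}
\int_{J_{u_k}\cap B_r(x_0)}\theta(|[u_k]|)\dH\to0 .
\end{equation}
By \eqref{it} and Jensen's inequality,
\begin{equation}\label{camp}
\fint_{B_{\tau^jr}(x)}|\nabla u_k-\xi|\,dy\le C\tau^{\gamma j}.
\end{equation}
So for $k\ge k(j)$ the field $\nabla u_k$ lies within $C\tau^{\gamma j}$, in $L^1(B_r(x_0))$, of a bounded subset of a finite dimensional space of step functions. Hence a subsequence converges in $L^1$ to a field $Z$ with $|Z-\xi_0|\le\delta$. By \eqref{camp} and Campanato's criterion, $Z\in C^{0,\gamma}(B_{r/2}(x_0))$.

By \eqref{nojump} and \eqref{gauge}, the jump part of $D(\Theta_m(u_k))$ tends to zero. Therefore $D(\Theta_m(u))=D\Theta_m(u)Z\,dx$ in $B_r(x_0)$. These maps are equi-Lipschitz and converge to $u$ as $m\to\infty$. Thus $Du=Z$ and $u\in C^{1,\gamma}(B_{r/2}(x_0))$.

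Finally, let $x\in B_{r/2}(x_0)$. The matrix $Du(x)$ is stable. By \eqref{camp}, it lies within $C\tau^{\gamma j}$ of $\xi(x,j,k)$ for large $k$ in our subsequence. So the hypothesis of the lemma holds at $x$ with the matrix $Du(x)$, and the argument can be repeated there with any other $\gamma<1$.
\end{proof}

\begin{Prop}\label{local}
Assume \eqref{W1} and \eqref{S}. Then $\Om_0$ contains almost every point $x_0$ such that $\nabla u(x_0)$ is stable for the density of the phase containing $x_0$.
\end{Prop}

\begin{proof}
After discarding a null set and, if necessary, exchanging the phases, we may assume the following: $E$ has density $0$ at $x_0$; $\mu(\overline B_r(x_0))\le Cr^n$ for small $r$; and $u$ is approximately differentiable at $x_0$, with $\xi_0=\nabla u(x_0)$ stable for $F$. Let $l(x)=u(x_0)+\xi_0(x-x_0)$ and $B_r=B_r(x_0)$. For every $\sigma>0$,
\begin{equation}\label{apdiff}
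\omega_\sigma(r):=r^{-n}\big|B_r\cap\{|u-l|\ge\sigma r\}\big|\to0\qquad\text{as }r\to0 .
\end{equation}
Hence, for small $r$ and $k\ge k(r)$, the components of the median of $u_k-l$ on $B_r$ have modulus at most $r$. Lemma \ref{SP} and \eqref{Psi2} give
\[
\limsup_{k\to\infty}\fint_{B_r}\Psi_r(|u_k-l|)^{n'}dx\le C,
\]
with $C$ independent of $r$. We split $B_r$ according to whether $|u_k-l|<\sigma r$ and use H\"older's inequality:
\[
\limsup_{k\to\infty}\fint_{B_r}\Psi_r(|u_k-l|)\,dx\le e(\sigma)+C\omega_\sigma(r)^{1/n}.
\]
By \eqref{apdiff}, and since $\sigma$ is arbitrary, the left-hand side tends to $0$ with $r$. Moreover, \eqref{iso} gives
\[
\limsup_{k\to\infty}\frac{|E_k\cap B_r|}r\le Cr^{nn'-1}=Cr^{n+\frac1{n-1}} .
\]
Proposition \ref{cacc} now shows that $\limsup_kU_k(\xi_0;x_0,r/2)\to0$ as $r\to0$. By Lemma \ref{iter}, $x_0\in\Om_0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{coh}]
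Theorem \ref{main}(i) and Theorem \ref{coh} follow from Propositions \ref{crit} and \ref{local}. It remains to prove Theorem \ref{main}(ii).

Let $m,\eps_1,\beta$ be as in Proposition \ref{mean}. We consider the half-open dyadic cubes $Q$ of side $2^{-mi}$, $i\in\mathbb N$, such that $\overline B_Q\subset\Om$ and $r_Q\le\eps_1$. After passing to a subsequence, for each such cube the quantities $X(B_Q)$ of $(u_k,E_k)$ converge to a limit $X_Q$, and the means $(V(\nabla u_k))_{B_Q}$ converge to a limit $V_Q$.

\step{1}{The exceptional sets.}
Call $Q$ \emph{heavy} if $\mu(\overline B_Q)\ge r_Q^{n-\beta}$. By bounded overlap there are at most $C2^{mi(n-\beta)}$ heavy cubes of side $2^{-mi}$. So the set $\Sigma$ of points that belong to infinitely many heavy cubes has dimension at most $n-\beta$. If $Q$ is not heavy, Proposition \ref{mean} applies for large $k$ and gives
\begin{equation}\label{quarter}
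\sum_{Q'\in\mathcal D_m(Q)}X_{Q'}\le\tfrac14X_Q .
\end{equation}
Fix a cube $Q_0$. Let $\mathcal T_j$ consist of the cubes $Q\in\mathcal D_{mj}(Q_0)$ whose ancestors in $\mathcal D_{mi}(Q_0)$, $0\le i<j$, are not heavy. By \eqref{quarter}, $\sum_{Q\in\mathcal T_j}X_Q\le4^{-j}X_{Q_0}$. Hence at most $C(Q_0)2^{(mn-1)j}$ cubes of $\mathcal T_j$ satisfy $X_Q>2^{-j}|Q|$. The set $\Sigma(Q_0)$ of points that belong to such a cube for infinitely many $j$ has dimension at most $n-1/m$.

\step{2}{All other points are regular.}
Let $x\in\Om$ belong neither to $\Sigma$ nor to any of the countably many sets $\Sigma(Q_0)$. Then there are a cube $Q_0$ and cubes $Q_j\in\mathcal D_{mj}(Q_0)$ containing $x$ such that $X_{Q_j}\le2^{-j}|Q_j|$ for all large $j$. It follows that $|V_{Q_{j+1}}-V_{Q_j}|^2\le C2^{-j}$. Thus $V_{Q_j}\to V(\xi_0)$ for some matrix $\xi_0$.

Let $r_j=r_{Q_j}/2$, so that $B_{r_j}(x)\subset B_{Q_j}$. By \eqref{V},
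\[
\limsup_{k\to\infty}U_k(\xi_0;x,r_j)\le C(\xi_0)\big(2^{-j}+|V_{Q_j}-V(\xi_0)|^2\big)\to0 .
\]
One of the two phases occupies at most half of $B_{r_j}(x)$ for infinitely many $j$. By Proposition \ref{crit}, $\xi_0$ is stable for both densities. So Lemma \ref{iter} gives $x\in\Om_0$, and (ii) holds with $s=\min\{\beta,1/m\}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AFF} E. Acerbi, I. Fonseca, N. Fusco, \emph{Regularity results for equilibria in a variational model for fracture}, Proc. Roy. Soc. Edinburgh Sect. A 127 (1997).
\bibitem{AF1} E. Acerbi, N. Fusco, \emph{A regularity theorem for minimizers of quasiconvex integrals}, Arch. Ration. Mech. Anal. 99 (1987).
\bibitem{AF2} E. Acerbi, N. Fusco, \emph{Local regularity for minimizers of non convex integrals}, Ann. Scuola Norm. Sup. Pisa 16 (1989).
\bibitem{Amb} L. Ambrosio, \emph{On the lower semicontinuity of quasiconvex integrals in $SBV(\Omega,\R^k)$}, Nonlinear Anal. 23 (1994).
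\bibitem{AB} L. Ambrosio, G. Buttazzo, \emph{An optimal design problem with perimeter penalization}, Calc. Var. 1 (1993).
\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{AG} G. Anzellotti, M. Giaquinta, \emph{Convex functionals and partial regularity}, Arch. Ration. Mech. Anal. 102 (1988).
\bibitem{BBB} G. Bouchitt\'e, A. Braides, G. Buttazzo, \emph{Relaxation results for some free discontinuity problems}, J. Reine Angew. Math. 458 (1995).
\bibitem{BDV} A. Braides, A. Defranceschi, E. Vitali, \emph{Homogenization of free discontinuity problems}, Arch. Ration. Mech. Anal. 135 (1996).
\bibitem{CCF} L. Caffarelli, F. Cagnetti, A. Figalli, \emph{Optimal regularity and structure of the free boundary for minimizers in cohesive zone models}, arXiv:1712.08133.
\bibitem{CZ} G. Carita, E. Zappale, \emph{Relaxation for an optimal design problem with linear growth and perimeter penalization}, arXiv:1309.2218.
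\bibitem{CEL1} M. Carozza, L. Esposito, L. Lamberti, \emph{Quasiconvex bulk and surface energies: $C^{1,\alpha}$ regularity}, Adv. Nonlinear Anal. 13 (2024).
\bibitem{CEL2} M. Carozza, L. Esposito, L. Lamberti, \emph{Quasiconvex bulk and surface energies with subquadratic growth}, arXiv preprint, January 2025.
\bibitem{CFP} M. Carozza, I. Fonseca, A. Passarelli di Napoli, \emph{Regularity results for an optimal design problem with quasiconvex bulk energies}, Calc. Var. 57 (2018).
\bibitem{CFM} M. Carozza, N. Fusco, G. Mingione, \emph{Partial regularity of minimizers of quasiconvex integrals with subquadratic growth}, Ann. Mat. Pura Appl. 175 (1998).
\bibitem{CCI} A. Chambolle, S. Conti, F. Iurlano, \emph{Approximation of functions with small jump sets and existence of strong minimizers of Griffith's energy}, arXiv:1710.01929.
\bibitem{CFI} S. Conti, M. Focardi, F. Iurlano, \emph{Phase-field approximation of a vectorial, geometrically nonlinear cohesive fracture energy}, arXiv:2205.06541.
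\bibitem{DFT} G. Dal Maso, G. Francfort, R. Toader, \emph{Quasistatic crack growth in nonlinear elasticity}, Arch. Ration. Mech. Anal. 176 (2005).
\bibitem{DG} G. Dal Maso, A. Garroni, \emph{Gradient bounds for minimizers of free discontinuity problems related to cohesive zone models in fracture mechanics}, arXiv:math/0507088.
\bibitem{DKMS} C. De Filippis, J. Kristensen, G. Mingione, A. Strong, \emph{The singular set of minima of multiple integrals}, arXiv:2609.11546.
\bibitem{DCL} E. De Giorgi, M. Carriero, A. Leaci, \emph{Existence theorem for a minimum problem with free discontinuity set}, Arch. Ration. Mech. Anal. 108 (1989).
\bibitem{DK} L. Diening, C. Kreuzer, \emph{Linear convergence of an adaptive finite element method for the $p$-Laplacian equation}, SIAM J. Numer. Anal. 46 (2008).
\bibitem{Ev} L. C. Evans, \emph{Quasiconvexity and partial regularity in the calculus of variations}, Arch. Ration. Mech. Anal. 95 (1986).
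\bibitem{FLS} M. Friedrich, C. Labourie, K. Stinson, \emph{Strong existence for free discontinuity problems in linear elasticity}, arXiv:2402.09396.
\bibitem{FJM} G. Friesecke, R. D. James, S. M\"uller, \emph{A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity}, Comm. Pure Appl. Math. 55 (2002).
\bibitem{Giu} E. Giusti, \emph{Direct Methods in the Calculus of Variations}, World Scientific, 2003.
\bibitem{GK} F. Gmeineder, J. Kristensen, \emph{Partial regularity for BV minimizers}, Arch. Ration. Mech. Anal. 232 (2019).
\bibitem{GT} A. Guerra, R. Tione, \emph{A singular minimizer of a smooth strongly polyconvex functional in two dimensions}, arXiv:2609.32404.
\bibitem{KM} J. Kristensen, G. Mingione, \emph{The singular set of Lipschitzian minima of multiple integrals}, Arch. Ration. Mech. Anal. 184 (2007).
\bibitem{KR} J. Kristensen, F. Rindler, \emph{Relaxation of signed integral functionals in BV}, Calc. Var. 37 (2010).
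\bibitem{Lin} F.-H. Lin, \emph{Variational problems with free interfaces}, Calc. Var. 1 (1993).
\end{thebibliography}

\end{document}
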